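# A Short Proof of the Core-Set Theorem for Generalized Core Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized core vector machine (CVM) of Tsang, Kwok, and Zurada trains a kernel method by solving a minimum enclosing ball (MEB) problem whose center is confined to a subspace. Its main theorem says that the ball of some $2/\epsilon$ points has a center that is $(1+\epsilon)$-optimal for the whole data set. The usual proofs follow a sequence of balls and solve a nonlinear recurrence. In this paper, we replace both by one sum. We take the $n$ points whose ball is largest, exchange each in turn for an outside point, and add up the suitably rescaled displacements of the center. If the outside point were too far away, this sum would give a direction in which the ball could be shrunk. The proof needs no induction, duality, or simplex geometry. It also gives a stronger conclusion with about half as many points. Short supplements recover the optimal size $\lceil 1/\epsilon\rceil$ and the iteration bound for the greedy algorithm.**

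***Index Terms*—Core-sets, core vector machines (CVMs), exchange argument, kernel methods, minimum enclosing ball (MEB).**

## I. Introduction

Many kernel methods can be trained by computing a minimum enclosing ball (MEB) in feature space. The core vector machine (CVM) [1] uses this connection to handle large data sets. Tsang, Kwok, and Zurada [2] extended it to regression, ranking, and arbitrary kernels by constraining the center of the ball. Their main result [2, Th. 1] is that a subset of $2/\epsilon$ points, called a core-set, still determines a $(1+\epsilon)$-approximate center, whatever the dimension and the number of patterns.

Several routes to such bounds are known for the unconstrained problem. The first repeatedly adds the point furthest from the current center. It gave core-sets of size $O(1/\epsilon^2)$ in [3], $\lceil 2/\epsilon\rceil$ in [4], and $O(1/\epsilon)$ in [5], and it is the route taken in [2]. A second applies the Frank–Wolfe method to the dual quadratic program [6], [7]. A third, due to Bădoiu and Clarkson [8], improves a subset of fixed size by exchanges and reaches the optimal size $\lceil1/\epsilon\rceil$. Smaller subsets suffice if only the radius is to be approximated [9], [10]. Recently, Goodwin and Lewis [11] gave a short analysis of a related center-finding method, but its iterates need not be MEB centers of subsets.

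However, the first two routes require a progress estimate at every step, followed by a recurrence. The third avoids the recurrence, but relies on inequalities for the inscribed ball and the facets of a simplex.

In this paper, we give a proof that needs neither. The closest earlier work is [8]. The idea of making the radius maximal under exchanges comes from there, and so does the constant in our Theorem 1 in the unconstrained case (see also [10, Lemma 10]). What we believe to be new is the argument: all the exchanges are used at once, and their sum gives a descent direction. The center constraint costs only one orthogonal projection. No result from the literature is assumed.

Section II fixes the notation and states the theorem of [2]. Section III presents the exchange argument and its consequences. Section IV compares it with earlier proofs, and Section V concludes. The proofs are collected in the Appendix.

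## II. Core-Sets for the Generalized CVM

### A. The Center-Constrained MEB Problem

Let $\mathcal S$ be a set of $m\ge1$ points in a real Hilbert space, and let $\mathcal F$ be a closed linear subspace. For a nonempty $\mathcal Q\subseteq\mathcal S$, we write $\mathrm{MEB}(\mathcal Q)=B(\mathbf c,R)$ for the solution of

$$R=\min_{\mathbf c\in\mathcal F}\ \max_{\mathbf p\in\mathcal Q}\|\mathbf p-\mathbf c\|. \tag{1}$$

We call $\mathbf c$ and $R$ the *center* and *radius* of $\mathcal Q$. Those of $\mathcal S$ are denoted by $\mathbf c^*$ and $r$. In [2], the points are the augmented feature vectors $(\varphi(\mathbf x_i),\delta_i)$, and $\mathcal F$ consists of the vectors with last coordinate zero.

Let $\bar{\mathbf z}$ be the orthogonal projection of $\mathbf z$ onto $\mathcal F$, so that

$$\|\mathbf w-\bar{\mathbf z}\|\le\|\mathbf w-\mathbf z\|\qquad\text{for all }\mathbf w\in\mathcal F. \tag{2}$$

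The minimum in (1) is attained, since the center may be sought in the finite-dimensional span of the $\bar{\mathbf p}$'s. The center is unique, since the midpoint of two optimal centers would be better than both. Translation by a vector of $\mathcal F$ preserves the problem, so any one center may be placed at the origin.

We use the following form of the standard half-space lemma [3], [2, Lemma 1], which is proved in the Appendix.

*Lemma 1:* If $\mathrm{MEB}(\mathcal Q)=B(\mathbf 0,R)$ and $\mathbf v\in\mathcal F$, then some $\mathbf p\in\mathcal Q$ has $\|\mathbf p\|=R$ and $\langle\mathbf p,\mathbf v\rangle\le0$.

### B. The Core-Set Theorem

Theorem 1 of [2] asserts that some subset of $\mathcal S$ of size $2/\epsilon$ has a center $\mathbf c$ with

$$\|\mathbf z-\mathbf c\|\le(1+\epsilon)\,r\qquad\text{for all }\mathbf z\in\mathcal S. \tag{3}$$

The printed statement has the center of $\mathcal S$ in place of $\mathbf c$, which would make it trivial. Its proof shows that the center of the subset is intended. As in [4], we read the size as "at most $\lceil2/\epsilon\rceil$." Section III-C shows that it may also be rounded down, and that the greedy algorithm finds such a subset.

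## III. The Exchange Argument

Fix $1\le n\le m$. Call $\mathcal Q\subseteq\mathcal S$ a *widest $n$-subset* if it has the largest radius among the $n$-point subsets of $\mathcal S$. One exists because $\mathcal S$ is finite.

### A. Motivation: Adding Unit Vectors

Let $\mathcal Q$ be a widest $n$-subset with $n\ge2$ and ball $B(\mathbf 0,R)$, and let $\mathbf z\in\mathcal S$ lie outside this ball. For each $\mathbf q\in\mathcal Q$, exchange $\mathbf q$ for $\mathbf z$, and let $\mathbf c_q$ be the new center. The new radius is at most $R$, so $\|\mathbf c_q\|\ge\|\mathbf z\|-R>0$.

Apply Lemma 1 to the sum of the unit vectors $\mathbf u_q=\mathbf c_q/\|\mathbf c_q\|$, obtaining a boundary point $\mathbf p$. This point survives every exchange but its own. For $\mathbf q\ne\mathbf p$, we therefore have $\|\mathbf p-\mathbf c_q\|\le R=\|\mathbf p\|$, that is, $\langle\mathbf p,\mathbf u_q\rangle\ge\|\mathbf c_q\|/2$. Since $\langle\mathbf p,\mathbf u_p\rangle\ge-R$,

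$$0\ \ge\ \sum_{\mathbf q\in\mathcal Q}\langle\mathbf p,\mathbf u_q\rangle\ \ge\ (n-1)\frac{\|\mathbf z\|-R}{2}-R.$$

Thus $\|\mathbf z\|\le\bigl(1+\frac2{n-1}\bigr)R$. As $R\le r$, this already proves (3) with $\lceil2/\epsilon\rceil+1$ points.

### B. Widest Subsets Are Core-Sets

The same argument becomes sharp if we invert each $\mathbf c_q$ in a sphere instead of normalizing it, and subtract $\bar{\mathbf z}$ from the sum.

*Theorem 1:* If $B(\mathbf c,R)$ is the MEB of a widest $n$-subset, then

$$(n-1)\,\|\mathbf z-\mathbf c\|^2\le(n+1)\,R^2\qquad\text{for all }\mathbf z\in\mathcal S. \tag{4}$$

In particular, $\mathcal S\subseteq B\bigl(\mathbf c,(1+\frac1{n-1})R\bigr)$ when $n\ge2$.

*Corollary 1 (Theorem 1 of [2]):* For every $\epsilon>0$, some subset of at most $\lceil2/\epsilon\rceil$ points has a center satisfying (3).

Theorem 1 is stronger than the corollary in two ways. It needs only $\lceil1/\epsilon\rceil+1$ points, and it bounds the distances by $(1+\epsilon)R$, where $R\le r$ is the radius of the subset itself.

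### C. Properties

The two properties below are not used in proving Theorem 1 or Corollary 1.

*1) Optimal Size:* When distances are compared with $r$, as in (3), one more point can be saved. This extends the optimal bound of [8] to constrained centers.

*Property 1:* The center of a widest $n$-subset is within distance $(1+1/n)\,r$ of every point of $\mathcal S$. Hence, $\lceil1/\epsilon\rceil$ points suffice for (3), and no smaller number suffices for all $\mathcal S$.

For $0<\epsilon\le2$, we have $\lceil1/\epsilon\rceil\le2/\epsilon$. The bound $2/\epsilon$ therefore holds without rounding whenever it allows a nonempty set.

*2) Number of Greedy Iterations:* Start from a nonempty $\mathcal S_0\subseteq\mathcal S$. Let $\mathrm{MEB}(\mathcal S_t)=B(\mathbf c_t,R_t)$ and $D_t=\max_{\mathbf z\in\mathcal S}\|\mathbf z-\mathbf c_t\|$. Obtain $\mathcal S_{t+1}$ by adding a point that attains $D_t$. This is the generalized CVM without probabilistic speedup.

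*Property 2:* Let $0<\epsilon\le2$.

1. We have $D_t\le(1+\epsilon)r$ for some $t\le2/\epsilon-1$. If $\mathcal S_0$ is a single point, then $|\mathcal S_t|\le2/\epsilon$.
2. We have $D_t\le(1+\epsilon)R_t$ for some $t\le4/\epsilon+2$.

Part 1 is the iteration bound established by the proof in [2]. Part 2 concerns the stopping test that the algorithm actually evaluates, which that proof does not treat. We include Property 2 so that the algorithmic content of the theorem is also covered. Its proof is the argument of [4] written as a telescoping sum, and we claim no new idea for it.

## IV. Comparison With Existing Proofs

Table I lists what each proof needs beyond an optimality condition such as Lemma 1.

**TABLE I. Ingredients of the Core-Set Proofs**

| Proof | Size | Further ingredients |
|---|---|---|
| Greedy [4], [2] | $\lceil2/\epsilon\rceil$ | a sequence of balls; two lower bounds on each new radius; balancing these bounds; a nonlinear recurrence |
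| Frank–Wolfe [6], [7] | $O(1/\epsilon)$ | the dual program; a sequence of weights; a line-search estimate; a recurrence |
| Facet exchange [8] | $\lceil1/\epsilon\rceil$ | an extremal subset; reduction to a simplex; an inscribed-ball bound; a facet-radius bound; a radius-growth bound |
| Theorem 1 | $\lceil1/\epsilon\rceil+1$ | an extremal subset; two expansions of a square; one sum |

Each earlier proof estimates how much the radius, or the dual objective, grows when a point is added. The proof of Theorem 1 makes no such estimate. It uses only the fact that an exchange cannot increase the radius, which is true by the choice of the subset, and it applies Lemma 1 once, to one ball.

## V. Conclusion

The core-set theorem for the generalized CVM follows from one extremal choice and one sum. A boundary point of a widest $n$-subset survives $n-1$ of the $n$ exchanges with an outside point, and this count is the source of the $1/n$ error. The argument does not give a faster training algorithm, and the greedy iteration bound still rests on the classical progress estimate.

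## Appendix: Proofs

*Lemma 1:* If $\mathrm{MEB}(\mathcal Q)=B(\mathbf 0,R)$ and $\mathbf v\in\mathcal F$, then some $\mathbf p\in\mathcal Q$ has $\|\mathbf p\|=R$ and $\langle\mathbf p,\mathbf v\rangle\le0$.

*Proof:* Otherwise, each of the finitely many $\mathbf p\in\mathcal Q$ has $\|\mathbf p\|<R$ or $\langle\mathbf p,\mathbf v\rangle>0$. In either case, $\|\mathbf p-s\mathbf v\|^2=\|\mathbf p\|^2-2s\langle\mathbf p,\mathbf v\rangle+s^2\|\mathbf v\|^2<R^2$ for all small $s>0$. Then $s\mathbf v\in\mathcal F$ is a better center, a contradiction. ∎

*Theorem 1:* If $B(\mathbf c,R)$ is the MEB of a widest $n$-subset $\mathcal Q$, then $(n-1)\|\mathbf z-\mathbf c\|^2\le(n+1)R^2$ for all $\mathbf z\in\mathcal S$.

*Proof:* Take $\mathbf c=\mathbf 0$ and put $h=\|\mathbf z\|^2-R^2$. The claim is $(n-1)h\le2R^2$, so assume $h>0$. Then $\mathbf z\notin\mathcal Q$.

For $\mathbf q\in\mathcal Q$, let $\mathbf c_q$ be the center of $(\mathcal Q\setminus\{\mathbf q\})\cup\{\mathbf z\}$. As $\mathcal Q$ is widest, this set lies in $B(\mathbf c_q,R)$. In particular, $\mathbf c_q\ne\mathbf 0$, and we may define

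$$\mathbf w_q=\lambda_q\mathbf c_q\in\mathcal F,\qquad\lambda_q=h/\|\mathbf c_q\|^2 .$$

If $\mathbf p\in\mathcal Q\setminus\{\mathbf q\}$ and $\|\mathbf p\|=R$, then expanding $\|\mathbf p-\mathbf c_q\|^2\le\|\mathbf p\|^2$ gives

$$\langle\mathbf p,\mathbf w_q\rangle\ge h/2. \tag{5}$$

Moreover, since $\lambda_q\|\mathbf c_q\|^2=h$,

$$\|\mathbf w_q-\mathbf z\|^2-R^2=\lambda_qh-2\lambda_q\langle\mathbf c_q,\mathbf z\rangle+h=\lambda_q\bigl(\|\mathbf c_q-\mathbf z\|^2-R^2\bigr)\le0. \tag{6}$$

Thus $\|\mathbf w_q-\bar{\mathbf z}\|\le R$ by (2). Now let $\mathbf p$ be the point given by Lemma 1 for $\mathbf v=\bigl(\sum_{\mathbf q\in\mathcal Q}\mathbf w_q\bigr)-\bar{\mathbf z}$. By (5) and the Cauchy–Schwarz inequality,

$$0\ \ge\ \langle\mathbf p,\mathbf v\rangle=\sum_{\mathbf q\ne\mathbf p}\langle\mathbf p,\mathbf w_q\rangle+\langle\mathbf p,\mathbf w_p-\bar{\mathbf z}\rangle\ \ge\ (n-1)\frac h2-R^2 .$$

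This is (4). The inclusion stated after (4) follows from $1+\frac2{n-1}\le\bigl(1+\frac1{n-1}\bigr)^2$. ∎

*Corollary 1:* For every $\epsilon>0$, some subset of at most $n=\lceil2/\epsilon\rceil$ points has a center satisfying (3).

*Proof:* If $n>m$, take $\mathcal S$ itself. If $2\le n\le m$, apply Theorem 1, noting that $n-1\ge n/2\ge1/\epsilon$ and $R\le r$. If $n=1$, then $\epsilon\ge2$, and any single point $\mathbf q$ will do. Its center $\bar{\mathbf q}$ is within $r$ of $\mathbf c^*$ by (2), and hence within $2r$ of all of $\mathcal S$. ∎

This completes the proof of the core-set theorem. The two supplementary properties use the radius-growth estimate of [4], which we prove next.

*Lemma 2:* Let $\mathcal Q\subseteq\mathcal P\subseteq\mathcal S$, with $\mathrm{MEB}(\mathcal Q)=B(\mathbf c,R)$ and $\mathrm{MEB}(\mathcal P)=B(\tilde{\mathbf c},\tilde R)$. If $R\le\rho\le\|\mathbf z-\mathbf c\|$ for some $\mathbf z\in\mathcal P$, then $\rho^2+R^2\le2\rho\tilde R$.

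*Proof:* If $\rho\le\tilde R$, then $\rho^2+R^2\le2\rho^2\le2\rho\tilde R$. Otherwise, take $\mathbf c=\mathbf 0$. The triangle inequality gives $\|\tilde{\mathbf c}\|\ge\rho-\tilde R>0$. With $\mathbf p$ given by Lemma 1 for $\mathbf v=\tilde{\mathbf c}$,

$$\tilde R^2\ge\|\mathbf p-\tilde{\mathbf c}\|^2\ge R^2+\|\tilde{\mathbf c}\|^2\ge R^2+(\rho-\tilde R)^2,$$

which rearranges to the claim. ∎

*Property 1:* The center of a widest $n$-subset is within $(1+1/n)r$ of every point of $\mathcal S$, and the resulting size $\lceil1/\epsilon\rceil$ is optimal.

*Proof:* Let $B(\mathbf c,R)$ be the ball of the subset, and let $D=\max_{\mathbf z\in\mathcal S}\|\mathbf z-\mathbf c\|$. By (4), and by Lemma 2 with $\mathcal P=\mathcal S$ and $\rho=D$,

$$2nD^2\le(n+1)(D^2+R^2)\le2(n+1)Dr.$$

Hence $D\le(1+1/n)r$. To obtain (3), take $n=\lceil1/\epsilon\rceil$, or take all of $\mathcal S$ if it has fewer points.

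For optimality, we may assume $\epsilon<1$. Put $n=\lceil1/\epsilon\rceil-1$, and let $\mathcal S$ be the standard basis of $\mathcal F=\mathbb R^{n+1}$, as in [8]. The center of any subset is its centroid, since the centroid is equidistant from its points and minimizes their mean squared distance. Thus $r^2=n/(n+1)$. If a subset has $\ell\le n$ points, then an omitted point lies at squared distance

$$1+1/\ell\ \ge\ 1+1/n\ =\ (1+1/n)^2r^2\ >\ (1+\epsilon)^2r^2$$

from its center. ∎

*Property 2:* For $0<\epsilon\le2$, we have $D_t\le(1+\epsilon)r$ for some $t\le2/\epsilon-1$, and $D_t\le(1+\epsilon)R_t$ for some $t\le4/\epsilon+2$.

*Proof:* The case $r=0$ is trivial, so let $r>0$. Note that $R_t\le R_{t+1}\le r\le D_t$. Put

$$T=\lfloor2/\epsilon\rfloor\ge1,\qquad\rho=\min_{t<T}D_t,\qquad g_t=1-R_t/\rho\in[0,1].$$

For $t<T$, Lemma 2 gives $g_{t+1}\le g_t-g_t^2/2$. Hence $g_1\le1/2$ and $g_t-g_{t+1}\ge g_tg_{t+1}/2$. If $g_T>0$, then $1/g_t$ grows by at least $1/2$ at each of these steps, so $g_T\le2/(T+3)$. This bound also holds if $g_T=0$. Therefore,

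$$r\le\rho\le\Bigl(1+\frac2{T+1}\Bigr)R_T\le(1+\epsilon)R_T\le(1+\epsilon)r, \tag{7}$$

which proves the first assertion.

Next, suppose that $D_t>(1+\epsilon)R_t$ for $t=T,\dots,T+u-1$. By (7), these radii are positive. Lemma 2, with $(1+\epsilon)R_t$ in place of $\rho$, gives $R_{t+1}\ge\bigl(1+\frac{\epsilon^2}{2+2\epsilon}\bigr)R_t$ at each such step. Using (7) again,

$$\Bigl(1+\frac{u\epsilon^2}{2+2\epsilon}\Bigr)R_T\le R_{T+u}\le r\le(1+\epsilon)R_T.$$

Thus $u\le2/\epsilon+2$, and the stopping test is met at some $t\le T+2/\epsilon+2\le4/\epsilon+2$. ∎
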